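\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}

\title{The Sample Complexity of Wasserstein Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how many samples are needed to learn the critic of the $1$-Wasserstein distance between two distributions with bounded, separated supports in $\R^d$. The generator of a Wasserstein GAN sees the critic only through its gradient at generated points. We show that when the generated distribution has a bounded density, the minimax mean squared error for this gradient is $n^{-1/\max\{4,d-1\}}$, up to logarithmic factors, in every dimension $d\ge3$. No smoothness is assumed. We further show that the distance itself and the objective of the critic are learned at the rate $n^{-2/\max\{4,d-1\}}$. This improves the known rate $n^{-2/d}$ and is again optimal up to logarithmic factors. The upper bounds hold because an optimal critic can be rebuilt from its values on a hypersurface between the supports. The lower bounds come from two constructions in which an undetectable change of the real distribution turns the gradient by a constant angle on a comparatively large set.
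\end{abstract}

\begin{table}[ht]
\centering
\caption{Worst-case errors for separated distributions. The lower bounds apply to all estimators. The first row is the rate for smooth costs \citep{manole,hundrieser}.}
\label{tab}
\smallskip
\begin{tabular}{llcccc}
\toprule
 & & $d=3$ & $d=4$ & $d=5$ & $d\ge6$\\
\midrule
Distance & earlier upper & $n^{-1/2}$ & $n^{-1/2}\log n$ & $n^{-2/5}$ & $n^{-2/d}$\\
 & upper & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}\log n$ & $n^{-2/(d-1)}$\\
 & lower & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-2/(d-1)}/\log^{10}n$\\
\midrule
Gradient & upper & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/4}\sqrt{\log n}$ & $n^{-1/(d-1)}$\\
 & lower & $n^{-1/4}/\log n$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/(d-1)}/\log^{5}n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

A Wasserstein GAN \citep{wgan} trains a $1$-Lipschitz function, the critic, to score real samples above generated ones. It then moves the generated samples along the gradient of the critic. The method was designed for distributions with disjoint supports. In that case the gradient of the optimal critic gives the direction of optimal transport \citep{wgangp}.

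In practice the critic is fitted to finitely many samples. Statistical analyses have concentrated on its optimal value, the Wasserstein distance. The error of the empirical distance is of order $n^{-1/d}$ in general \citep{dudley}, and at most $n^{-2/d}$ for separated supports in high dimension \citep{manole}. However, the generator never uses this value. The accuracy of the gradient has been studied by experiment \citep{korotin}, and to our knowledge its minimax rate was not known in any dimension $d\ge2$.

In this paper we find this rate, up to logarithmic factors, for all $d\ge3$. We first show that the effective dimension of the problem is $d-1$. Every transport segment crosses a hypersurface that separates the two supports, and a critic loses nothing if it is rebuilt from its values there. We call the resulting estimator the \emph{interface critic}. For $d\ge6$ it estimates the distance with error $n^{-2/(d-1)}$ and the gradient with mean squared error $n^{-1/(d-1)}$.

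The second rate is the square root of the first, and our main result is that this loss cannot be avoided. In low dimension, a mass too small to be detected can be passed along a long chain of real points, and it reverses the gradient at every other link. In high dimension, many undetectable local changes can add up to a coherent change of the critic. Table~\ref{tab} collects the bounds.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:problem} states the estimation problem. Section~\ref{sec:upper} presents the interface critic and its analysis. Section~\ref{sec:lower} gives the lower bounds. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}, and the proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We begin with the classes of distributions, and then recall the basic properties of critics.

\subsection{Notation and Setting}

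Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $B_R$ is the closed ball of radius $R$ about the origin. We write $\mu$ for the generated distribution and $\nu$ for the real one. After a change of scale, we may take the separation of their supports to be one. We consider the classes
\begin{align*}
\CC(R)&=\{(\mu,\nu):\ \text{the supports lie in } B_R \text{ and are at distance at least } 1\},\\
\CC(R,L)&=\{(\mu,\nu)\in\CC(R):\ \mu \text{ has a density bounded by } L\}.
\end{align*}
The supports are unknown and may have any shape. We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, where $n\ge2$.

The letters $c$ and $C$ denote positive constants. They depend only on $d,R,L$ in the upper bounds, and only on $d$ in the lower bounds. We write $a\asymp b$ for $cb\le a\le Cb$, and $T_\#\mu$ for the image of $\mu$ under a map $T$.

\subsection{The Wasserstein Critic}

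A \emph{critic} is a $1$-Lipschitz function $f\colon\R^d\to\R$. Its population and empirical objectives are
\[
J(f)=\int f\,d\nu-\int f\,d\mu,\qquad J_n(f)=\frac1n\sum_{j}f(Y_j)-\frac1n\sum_i f(X_i).
\]
By Kantorovich--Rubinstein duality \citep{villani}, the Wasserstein distance is
\[
W=\min_\pi\int|y-x|\,d\pi(x,y)=\max_f J(f),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. We write $f^*$ for an optimal critic and set
\[
W_n=\max_fJ_n(f),\qquad \gap(f)=W-J(f).
\]
A pair $(x,y)$ is \emph{tight} for $f$ if $f(y)-f(x)=|y-x|>0$. For separated distributions, every optimal coupling is concentrated on the tight pairs of every optimal critic.

\begin{proposition}\label{prop:tight}
Let $(x,y)$ be tight for a critic $f$, and let $\theta=(y-x)/|y-x|$. Then
\begin{equation}\label{eq:touch}
f(w)\ge f(x)+\theta\cdot(w-x)-\frac{|w-x|^2}{2|y-x|}\qquad\text{for all } w\in\R^d.
\end{equation}
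Moreover, $f$ is differentiable with gradient $\theta$ at every interior point of the segment $[x,y]$. If $f$ is differentiable at $x$, then $\nabla f(x)=\theta$.
\end{proposition}

This fact is classical in optimal transport \citep{evans}. For differentiable critics, the statement about gradients is in \citet{wgangp} and in \citet[Theorem~4]{lgan}. We recall the short proof in Appendix~\ref{app:tight}.

\section{The Gradient Estimation Problem}\label{sec:problem}

Let $(\mu,\nu)\in\CC(R,L)$. By Rademacher's theorem and Proposition~\ref{prop:tight}, we have $\nabla f^*(x)=(y-x)/|y-x|$ for almost every pair of an optimal coupling. The left side does not depend on the coupling, and the right side does not depend on the critic. Hence the unit vector field $v^*=\nabla f^*$ is uniquely defined $\mu$-almost everywhere. We measure an estimate $\hat v$ by
\[
\err(\hat v)=\int|\hat v-v^*|^2\,d\mu .
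\]
This is the error that a fresh generated sample receives. For a unit field $\hat v$, the quantity $1-\err(\hat v)/2$ is the mean cosine between the estimated and the true direction.

Both assumptions have a role. If $\mu$ is a point mass that is sent in two directions, then no optimal critic is differentiable at that point. For the separation, let $\mu$ be uniform on a cube and let $\nu$ be its translate by $\pm\tau e_1$. Then $v^*=\pm e_1$, and the two cases cannot be told apart when $\tau\ll1/n$.

\section{Interface Critics}\label{sec:upper}

The empirical objective involves only the values of the critic at the sample points. We have to choose how to extend these values, and we do so in three steps.

\begin{enumerate}
\item Take a critic $f_n$ that maximizes $J_n$, and set $g(z)=\max_j\{f_n(Y_j)-|z-Y_j|\}$.
\item Tile $\R^d$ by a fixed grid of closed cubes of diameter $1/2$. Let $U$ be the union of the cubes that contain some $X_i$. Its boundary $\Sigma$ is the \emph{interface}.
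\item Keep only the values of $g$ on $\Sigma$, and define
\begin{equation}\label{eq:critic}
\hat f(x)=\begin{cases}
\max_{z\in\Sigma}\{g(z)-|x-z|\}, & x\in U,\\[2pt]
\min_{z\in\Sigma}\{g(z)+|x-z|\}, & x\notin U.
\end{cases}
\end{equation}
\end{enumerate}
Thus $\hat f$ is as low as the Lipschitz condition allows on the generated side of $\Sigma$, and as high as it allows on the real side.

\subsection{Theoretical Analysis}

We first bound the error in the distance and in the objective. Let
\[
r_n=\begin{cases}n^{-1/2},& d\le4,\\ n^{-1/2}\log n,& d=5,\\ n^{-2/(d-1)},& d\ge6.\end{cases}
\]

\begin{theorem}\label{thm:value}
For every $(\mu,\nu)\in\CC(R)$, the function $\hat f$ is a critic that maximizes $J_n$, and
\[
\E|W_n-W|\le Cr_n,\qquad \E\gap(\hat f)\le Cr_n .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:value}. No density is assumed here, and both supports may be full-dimensional. The first bound concerns the ordinary empirical distance, so the interface enters only through its proof. For $d\ge6$ that bound is exact up to a constant (Remark~\ref{rem:plugin}).

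\subsection{From the Objective to the Gradient}

A small gap forces the gradient to be accurate along the transport segments. The generated samples sit at the ends of these segments, and passing to the ends costs a square root.

\begin{theorem}\label{thm:grad}
For every $(\mu,\nu)\in\CC(R,L)$ and every critic $f$,
\begin{equation}\label{eq:transfer}
\err(\nabla f)^2\le 2^{d+5}L\vol(B_R)\,\gap(f).
\end{equation}
In particular, $\E\err(\nabla\hat f)\le C\sqrt{r_n}$.
\end{theorem}

The proof is given in Appendix~\ref{app:grad}. An inequality such as \eqref{eq:transfer} does not settle the statistical question, even if it is sharp. An estimator need not be a critic, and its errors need not be the worst ones that its gap permits. We next show that no estimator has a better exponent.

\section{Lower Bounds}\label{sec:lower}

In this section $L\ge1$, while $R$ and $n$ are larger than constants depending only on $d$. Suprema are over $\CC(R,L)$, and infima are over all estimators. In each construction $\mu$ is the same under all hypotheses. The bounds therefore hold even if the generated distribution is known exactly.

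\subsection{Low Dimension: A Long Chain}

\begin{theorem}\label{thm:low}
We have $\inf_{\hat W}\sup\E|\hat W-W|\ge cn^{-1/2}$ and
\[
\inf_{\hat v}\sup\E\err(\hat v)\ge c\begin{cases}n^{-1/3},&d=2,\\ n^{-1/4}/\log n,&d=3,\\ n^{-1/4},&d\ge4.\end{cases}
\]
\end{theorem}

The proof is given in Appendix~\ref{app:low}. The real distribution sits on a chain of points in two parallel sheets. Each link of the chain has a generated mass $t\asymp n^{-1/2}$, which is sent forward under one hypothesis and backward under the other. Only the two ends of the chain change their mass, whereas the gradient turns at every link between the sheets.

The length of the chain is limited, because the two critics drift apart along it. Points that are far apart on the chain must therefore be far apart in space. We use a Peano curve with gaps inserted at all scales, which allows about $n^{1/4}$ links when $d\ge4$.

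\subsection{High Dimension: Accumulating Local Changes}

\begin{theorem}\label{thm:high}
For $d\ge3$, we have
\[
\inf_{\hat v}\sup\E\err(\hat v)\ge\frac{c\,n^{-1/(d-1)}}{\log^5n},\qquad
\inf_{\hat W}\sup\E|\hat W-W|\ge\frac{c\,n^{-2/(d-1)}}{\log^{10}n}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:high}. Here is an outline that ignores logarithms. The real distribution sits on rows of points with spacing $h\asymp n^{-1/(d-1)}$. Moving mass between two neighbors changes the increment of the critic between them by about $h^2$. We choose $\mu$ so that this increment is a nonlinear function of the mass moved. Two random patterns of masses can then have the same low moments, so that the samples cannot distinguish them, and still have different average increments. Over a row of $1/h$ points the difference grows to $h$.

Each row is bent into a half circle, so that its two ends compete for the same generated points. A total mass of order $h$ changes from one end to the other, and its gradient turns by a constant angle.

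\subsection{The Minimax Rates}

Combining the four theorems, we obtain the following.

\begin{corollary}
Let $d\ge3$ and $a=1/\max\{4,d-1\}$. Up to logarithmic factors, the minimax risk over $\CC(R,L)$ is $n^{-a}$ for $\err(\hat v)$, and it is $n^{-2a}$ both for $|\hat W-W|$ and for the gap of an estimated critic. The interface critic attains all three rates.
\end{corollary}

The lower bound for the gap follows from the one for the gradient, by \eqref{eq:transfer} and Jensen's inequality. In other words, for $d\ge5$ and up to logarithmic factors, $\varepsilon^{-(d-1)}$ samples are necessary and sufficient to reach mean cosine $1-\varepsilon$. The distance is known to accuracy $\varepsilon$ after the square root of this number. For $d=2$ our bounds for the gradient are $n^{-1/3}$ and $n^{-1/4}$, and we do not close this gap.

\section{Related Work}\label{sec:related}

Without separation, the rate $n^{-1/d}$ of \citet{dudley} cannot be improved by any estimator of the distance, except for logarithmic factors \citep{liang,spiked}. \citet{chizat} obtained $n^{-2/d}$ for the squared Euclidean cost from the metric entropy of convex functions. \citet{manole} extended this rate to smooth costs, including the distance cost between disjoint convex sets. \citet{hundrieser} showed that the rate is governed by the simpler of the two supports, since passing from one dual potential to the other does not increase covering numbers. Our proof of Theorem~\ref{thm:value} uses this entropy method. The new point is that for the distance cost the potentials can be read from a third set, of dimension $d-1$, which need not carry either distribution.

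Minimax rates for transport maps are known for the squared cost when the map is smooth \citep{hutter} or the target has a fixed finite support \citep{pooladian}. By contrast, we consider the distance cost, and we allow any target at positive distance from the source. Quantitative stability in optimal transport is studied by \citet{delalande} and \citet{ford}, among others, and \citet{letrouit} shows that irregular source measures can make transport maps unstable. Inequality \eqref{eq:transfer} is a stability estimate of this general kind, and its first step is the standard expression of the gap as an integral along transport segments. We use it as a tool. On the empirical side, \citet{stanczuk} and \citet{korotin} examine how well trained critics approximate the distance, and the latter also test the gradient.

Our lower bounds borrow two classical ideas. The chain in Theorem~\ref{thm:low} is a discrete relative of the example of \citet{whitney}, a function that is not constant on a connected set of critical points. Theorem~\ref{thm:high} uses moment matching, a standard method for scalar functionals \citep{wuyang,spiked}, with a pigeonhole argument that goes back to \citet{bloch}. What we add is the geometry that turns an undetectable functional into a change of direction.

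\section{Conclusion}\label{sec:conclusion}

We have determined the minimax rates for learning the Wasserstein distance, the critic and its gradient between separated distributions, up to logarithmic factors and for all $d\ge3$. The effective dimension is $d-1$, and the mean squared error of the gradient is the square root of the error of the distance. The exact logarithmic factors and the exponent for the gradient in the plane remain open. Our lower bounds use generated distributions with many small components, so faster rates may hold under stronger assumptions on $\mu$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

We have $f(w)\ge f(y)-|y-w|$ and
\[
|y-w|\le\frac{|y-w|^2+|y-x|^2}{2|y-x|}=|y-x|-\theta\cdot(w-x)+\frac{|w-x|^2}{2|y-x|}.
\]
This gives \eqref{eq:touch}, and hence $\nabla f(x)=\theta$ when the gradient exists. If $z$ is interior to the segment, then $(z,y)$ is tight for $f$ and $(z,x)$ is tight for $-f$. Applying \eqref{eq:touch} to both pairs gives $f(w)=f(z)+\theta\cdot(w-z)+O(|w-z|^2)$. \qed

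\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}

Let $\mathcal N(\varepsilon)$ denote a covering number in the supremum norm. We use two published results.
\begin{itemize}
\item Convex functions on a fixed cube in $\R^m$, with fixed bounds on their values and Lipschitz constants, satisfy $\log\mathcal N(\varepsilon)\le C\varepsilon^{-m/2}$ \citep{bronshtein}.
\item If a class $\mathcal F$ is uniformly bounded and $P_n$ is the empirical measure of $n$ samples from $P$, then symmetrization and Dudley's chaining bound give
\begin{equation}\label{eq:dudley}
\E\sup_{f\in\mathcal F}\Big|\int f\,d(P_n-P)\Big|\le C\inf_{0<\alpha<1}\Big(\alpha+\frac1{\sqrt n}\int_\alpha^{C}\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon\Big),
\end{equation}
where $C$ depends only on the uniform bound \citep[see, e.g.,][]{luxburg}.
\end{itemize}

\begin{lemma}\label{lem:opt}
The function $\hat f$ is a critic that maximizes $J_n$.
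\end{lemma}

\begin{proof}
The function $g$ is $1$-Lipschitz. It satisfies $g\le f_n$ everywhere and $g(Y_j)=f_n(Y_j)$ for all $j$. Hence it maximizes $J_n$.

Both expressions in \eqref{eq:critic} are $1$-Lipschitz and equal $g$ on $\Sigma$. A segment from $U$ to its complement meets $\Sigma$, so $\hat f$ is $1$-Lipschitz. Moreover, $\hat f\le g$ on $U$ and $\hat f\ge g$ outside $U$. Every $X_i$ lies in $U$. Every point of $U$ is within $1/2$ of some $X_i$, so every $Y_j$ is at distance at least $1/2$ from $U$. Thus $J_n(\hat f)\ge J_n(g)$.
\end{proof}

Adding a constant to a critic changes neither objective. For each possible $U$ we fix a point of $\Sigma$, and we normalize $g$ to vanish there. Let $\mathcal F$ be the class of all functions $\hat f$ that can then arise, restricted to $B_R$. This class is deterministic and uniformly bounded.

\begin{lemma}\label{lem:entropy}
The class $\mathcal F$ satisfies $\log\mathcal N(\varepsilon)\le C\varepsilon^{-(d-1)/2}$ for $\varepsilon\le1$.
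\end{lemma}

\begin{proof}
There are at most $C$ possible sets $U$, so we may fix one. Its boundary is a union of at most $C$ cubes of dimension $d-1$. On each of them, the Hessian of $z\mapsto|z-Y_j|$ is at most $2I$, because $|z-Y_j|\ge1/2$. Hence $g(z)+|z|^2$ is convex there, with bounded values and Lipschitz constant. Bronshtein's theorem gives the stated bound for the restrictions $g|_\Sigma$. Finally, the map $g|_\Sigma\mapsto\hat f$ in \eqref{eq:critic} does not increase distances in the supremum norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Apply \eqref{eq:dudley} to $\mu$ and to $\nu$, with $\alpha=n^{-2/\max\{4,d-1\}}$. By Lemma~\ref{lem:entropy}, $\E\sup_{\mathcal F}|J_n-J|\le Cr_n$. For the fixed function $f^*$, we have $\E|(J_n-J)(f^*)|\le Cn^{-1/2}$. Lemma~\ref{lem:opt} gives
\[
(J_n-J)(f^*)\le W_n-W\le(J_n-J)(\hat f),\qquad
\gap(\hat f)\le(J_n-J)(\hat f)-(J_n-J)(f^*).
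\]
Both claims follow.
\end{proof}

\begin{remark}\label{rem:plugin}
Let $\mu$ be uniform on $[0,1]^d$ and $\nu$ uniform on $[0,1]^{d-1}\times\{2\}$, so that $W=3/2$. Let $\rho_i$ be the distance from $X_i$ to the nearest $Y_j$ in the first $d-1$ coordinates. Then $|X_i-Y_j|\ge2-X_{i,d}+c\rho_i^2$ for all $j$. A union bound gives $\rho_i\ge cn^{-1/(d-1)}$ with probability at least $1/2$. Hence $\E W_n-W\ge cn^{-2/(d-1)}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:grad}}\label{app:grad}

Let $G$ be the set of points in the support of $\mu$ at which $f^*$ is differentiable and which form a tight pair with a point in the support of $\nu$. This is a Borel set, and $\mu(G)=1$. For $x\in G$ and $0\le s\le1/2$, define
\[
\Phi_s(x)=x+sv^*(x)\in B_R,\qquad \sigma=\int_0^{1/2}(\Phi_s)_\#\mu\,ds .
\]
By Proposition~\ref{prop:tight},
\begin{equation}\label{eq:ray}
\nabla f^*(\Phi_s(x))=v^*(x).
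\end{equation}

\begin{lemma}\label{lem:density}
Each $\Phi_s$ is injective on $G$, and $(\Phi_s)_\#\mu$ has a density bounded by $2^dL$.
\end{lemma}

\begin{proof}
Let $x,x'\in G$. Apply \eqref{eq:touch} at $x$ with $w=x'$, and at $x'$ with $w=x$. Both tight pairs have length at least one, so the sum of the two inequalities gives
\[
(v^*(x)-v^*(x'))\cdot(x-x')\ge-|x-x'|^2.
\]
Therefore $(\Phi_s(x)-\Phi_s(x'))\cdot(x-x')\ge|x-x'|^2/2$. The inverse of $\Phi_s$ is thus $2$-Lipschitz, and it increases volumes by a factor of at most $2^d$.
\end{proof}

\begin{lemma}\label{lem:return}
Every Borel set $E$ satisfies $\mu(E)^2\le2^{d+2}L\vol(B_R)\,\sigma(E)$.
\end{lemma}

\begin{proof}
We may assume $E\subset G$. Let $\rho_s\le2^dL$ be the density of $(\Phi_s)_\#(\mu|_E)$, chosen to be jointly measurable. Let $s<s'$. If $\Phi_{s'}(x)=\Phi_s(x')$ with $x,x'\in E$, then \eqref{eq:ray} gives $v^*(x)=v^*(x')$, and hence $\Phi_{s'-s}(x)=x'\in E$. Since $\rho_s$ vanishes almost everywhere outside $\Phi_s(E)$, we obtain
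\[
\int\rho_s\rho_{s'}\,dx\le2^dL\,\mu\{x\in E:\Phi_{s'}(x)\in\Phi_s(E)\}\le2^dL\,\big((\Phi_{s'-s})_\#\mu\big)(E).
\]
By the Cauchy--Schwarz inequality,
\[
\frac{\mu(E)^2}{4\vol(B_R)}\le\int\Big(\int_0^{1/2}\rho_s\,ds\Big)^2dx
=2\iint_{s<s'}\int\rho_s\rho_{s'}\,dx\,ds\,ds'\le2^dL\,\sigma(E).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $e=|\nabla f-\nabla f^*|^2\le4$. It is defined Lebesgue-almost everywhere, and hence almost everywhere for $\mu$ and $\sigma$. Let $\pi$ be an optimal coupling. For almost every pair $(x,y)$, the point $\Phi_{1/2}(x)$ lies on $[x,y]$. Since $f$ is $1$-Lipschitz,
\begin{align*}
\gap(f)&=\int\big(|y-x|-f(y)+f(x)\big)\,d\pi\ge\int\Big(\frac12-f(\Phi_{1/2}(x))+f(x)\Big)d\mu\\
&=\int\!\!\int_0^{1/2}\big(1-\nabla f(\Phi_s(x))\cdot v^*(x)\big)\,ds\,d\mu\ge\frac12\int e\,d\sigma .
\end{align*}
The last step uses \eqref{eq:ray}, together with $|u-v|^2\le2-2u\cdot v$ for $|u|,|v|\le1$. By Lemma~\ref{lem:return},
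\[
\Big(\int e\,d\mu\Big)^2=\Big(\int_0^4\mu(e>\lambda)\,d\lambda\Big)^2\le4\int_0^4\mu(e>\lambda)^2\,d\lambda\le2^{d+4}L\vol(B_R)\int e\,d\sigma .
\]
This proves \eqref{eq:transfer}. The bound for $\hat f$ follows from Theorem~\ref{thm:value} and Jensen's inequality.
\end{proof}

\subsection{Tools for the Lower Bounds}

We construct real distributions from a finite set $A\subset\R^d$ of \emph{atoms} and a function $\psi\colon A\to\R$ of \emph{offsets}. We say that $x$ \emph{prefers} the atom $y'$ to the atom $y$ if
\[
\psi(y')-\psi(y)>\Delta_{y,y'}(x):=|x-y'|-|x-y| .
\]

\begin{lemma}\label{lem:offsets}
Let $\mu$ have a density and a bounded support at distance at least one from $A$. Suppose that $\mu$-almost every $x$ prefers one atom $T(x)$ to all others, and let $\nu=T_\#\mu$. Then
\[
W=\int|T(x)-x|\,d\mu,\qquad v^*(x)=\frac{T(x)-x}{|T(x)-x|}.
\]
\end{lemma}

\begin{proof}
The critic $f(x)=\max_{y\in A}\{\psi(y)-|x-y|\}$ satisfies $f(T(x))\ge\psi(T(x))=f(x)+|T(x)-x|$. So the pairs $(x,T(x))$ are tight, and $J(f)$ equals the cost of $T$. Both are therefore optimal, and Proposition~\ref{prop:tight} gives $v^*$.
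\end{proof}

Both constructions have a small parameter $\kappa>0$, which is fixed last and depends only on $d$. The constants in the next two conditions will not depend on $\kappa$. The offsets will satisfy
\begin{equation}\label{eq:flat}
|\psi(p)-\psi(y)|\le C\kappa|p-y|^2\qquad\text{for all atoms } p,y.
\end{equation}
We say that $y$ \emph{shields} $x$ from an atom $p\ne y$ if
\begin{equation}\label{eq:shield}
|x-p|^2-|x-y|^2\ge c|p-y|^2 .
\end{equation}
All points will lie in a ball of radius $C$. Dividing \eqref{eq:shield} by $|x-p|+|x-y|$ and comparing with \eqref{eq:flat}, we see that for small $\kappa$ a shielded point prefers $y$ to $p$. To check \eqref{eq:shield} in a single coordinate $j$, we use
\begin{equation}\label{eq:coord}
(x_j-p_j)^2-(x_j-y_j)^2=(p_j-y_j)^2-2(x_j-y_j)(p_j-y_j)\ge\tfrac12(p_j-y_j)^2 .
\end{equation}
This holds if $(x_j-y_j)(p_j-y_j)\le0$, and also if $|x_j-y_j|\le|p_j-y_j|/4$.

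The last tool is Le Cam's method.

\begin{lemma}\label{lem:lecam}
Fix $\mu$ and a Borel set $E$. Consider two priors on $\nu$ whose laws for $(Y_1,\dots,Y_n)$ are at total variation distance at most $1/2$. If $v^*=v_b$ on $E$ for all $\nu$ in the support of prior $b\in\{0,1\}$, then every estimator has
\[
\sup_\nu\E\err(\hat v)\ge\frac18\int_E|v_0-v_1|^2\,d\mu .
\]
If $W=W^{(b)}$ for all $\nu$ in the support of prior $b$, then $\sup_\nu\E|\hat W-W|\ge|W^{(0)}-W^{(1)}|/4$.
\end{lemma}

\begin{proof}
We have $|\hat v-v_0|^2+|\hat v-v_1|^2\ge|v_0-v_1|^2/2$ and $|\hat W-W^{(0)}|+|\hat W-W^{(1)}|\ge|W^{(0)}-W^{(1)}|$. Integrate against the minimum of the two laws of the data, which has mass at least $1/2$. This bounds the sum of the two Bayes risks from below.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

Let $m=d-1$. For an integer $\ell\ge1$, put
\[
h=3^{-\ell},\qquad K=3^{m\ell},\qquad Z=\sum_{g=1}^{\ell}3^{g(1-m/2)} .
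\]
Thus $Z\asymp1$ for $m\ge3$, $Z=\ell$ for $m=2$, and $Z\asymp K^{1/2}$ for $m=1$.

\begin{lemma}\label{lem:peano}
There is a set $\Gamma\subset[0,2]$ of $3^\ell$ points, spaced at least $h$ apart, and an enumeration $p_1,\dots,p_K$ of the grid $\Gamma^m$ with the following properties. Consecutive points are neighbors in the grid, $p_1$ and $p_K$ are opposite corners, and
\[
|i-j|\le3^mKZ^2|p_i-p_j|^2\qquad\text{for all } i,j.
\]
\end{lemma}

\begin{proof}
We use the Peano order of $\{0,\dots,3^\ell-1\}^m$, which is defined recursively. The $3^m$ subcubes, indexed by $a\in\{0,1,2\}^m$, are visited in the back-and-forth (reflected Gray code) order. Inside subcube $a$, we use the order of level $\ell-1$, reflected in coordinate $j$ exactly when $\sum_{j'\ne j}a_{j'}$ is odd. By induction, this order goes from a corner to the opposite corner, moves between neighbors, and lists each triadic subcube consecutively.

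We now stretch every coordinate axis. Give the step from $u-1$ to $u$ \emph{generation} $g\in\{1,\dots,\ell\}$ if $3^{\ell-g}$ is the largest power of three dividing $u$, and give it the length $h+3^{-mg/2}/Z$. There are fewer than $3^g$ steps of generation $g$, so the total length is at most $2$. This defines $\Gamma$.

Take two distinct grid points, and suppose that the smallest triadic subcube containing both has side $3^{\ell-g+1}$. Their indices differ by at most $K3^{-m(g-1)}$. In some coordinate they are separated by a step of generation $g$, so their squared distance is at least $3^{-mg}/Z^2$. The inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Atoms and offsets.} Let $A=\Gamma^m\times\{-2,2\}$. List it as a path $y_0,\dots,y_M$, with $M=2K-1$, that visits the two atoms above $p_1$, then the two above $p_2$, and so on. The path passes from $p_i$ to $p_{i+1}$ without changing the last coordinate. It has $K$ vertical edges and $K-1$ horizontal edges. Set
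\[
s=\frac{\kappa}{KZ^2},\qquad t=s(h/2)^m=\frac{\kappa2^{-m}}{K^2Z^2},\qquad \psi^\pm(y_i)=\pm is .
\]
Since $Z\ge c$ and $K\ge1/h$, we have $s\le h/2$ for small $\kappa$. By Lemma~\ref{lem:peano}, both $\psi^+$ and $\psi^-$ satisfy \eqref{eq:flat}.

\emph{The generated distribution.} To each edge of the path we attach the open box given by the following conditions.
\begin{itemize}
\item The coordinate along the edge is within $s/2$ of the midpoint of the edge.
\item Every other coordinate among the first $m$ is within $h/4$ of its value on the edge.
\item For a horizontal edge, the last coordinate is in $(3,4)$ if the edge has height $2$, and in $(-4,-3)$ if it has height $-2$.
\end{itemize}
These boxes are disjoint and have volume at least $t$. We spread mass $t$ uniformly on each. Their total mass is $Mt\le s\le1/2$.

The atoms $y_0$ and $y_M$ are corners of the product grid $A$. At each of them, take the unit cube obtained by moving outward from the corner by an amount in $[1,2]$ in every coordinate. We spread half of the remaining mass uniformly on each cube. The resulting $\mu$ has density at most one, and its support lies in $B_C$ at distance at least one from $A$.

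\emph{The optimal maps.} Let $x$ be in the box of an edge, and let $p$ be an atom other than its endpoints. In the coordinate along the edge, one endpoint $y$ lies between $x$ and $p$, possibly coinciding with $p$ in that coordinate. With this $y$, inequality \eqref{eq:coord} holds in every coordinate, so $y$ shields $x$ from $p$. In the same way, $y_0$ and $y_M$ shield their cubes from all other atoms.

The function $\Delta_{y_{i-1},y_i}$ is $2$-Lipschitz and vanishes on the hyperplane that bisects the edge. Its absolute value on the box is therefore less than $s$. So the box of the $i$th edge is sent to $y_i$ under $\psi^+$ and to $y_{i-1}$ under $\psi^-$. The two real distributions given by Lemma~\ref{lem:offsets} satisfy
\[
\nu^+-\nu^-=t(\delta_{y_M}-\delta_{y_0}).
\]

\emph{The bound for the gradient.} Both distributions give mass at least $1/4$ to each of $y_0$ and $y_M$. Their $\chi^2$-divergence, and hence their Kullback--Leibler divergence, is at most $8t^2$. By Pinsker's inequality, their $n$-fold products are at total variation distance at most $2t\sqrt n$. Choose the least $\ell$ for which $t\le1/(4\sqrt n)$. Increasing $\ell$ by one changes $t$ by a bounded factor, so $t\asymp n^{-1/2}$ and $KZ\asymp n^{1/4}$.

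Let $E$ be the union of the boxes of the vertical edges. On $E$, the last coordinates of the two gradients have opposite signs and absolute values at least $c$. By Lemma~\ref{lem:lecam}, the minimax risk is at least
\[
c\mu(E)=cKt\asymp n^{-1/4}/Z .
\]
For $d\ge4$ we have $Z\asymp1$. For $d=3$ we have $Z\asymp\log n$. For $d=2$ we have $Z^3\asymp KZ\asymp n^{1/4}$. This gives the three cases.

\emph{The bound for the distance.} Let $\mu$ be uniform on $[0,1]^d$, and let $y=-e_1$. Choose $y'$ with $|x-y'|\ge|x-y|+1$ for all $x$ in the cube. Let $\nu^\pm$ give mass $1/2\pm\tau$ to $y'$ and the rest to $y$, where $\tau=c/\sqrt n$ and $c$ is small enough for Lemma~\ref{lem:lecam} to apply. Redirecting mass $2\tau$ from $y'$ to $y$ in an optimal coupling for $\nu^+$ saves at least $2\tau$. Thus the two distances differ by at least $2\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

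\begin{lemma}\label{lem:moments}
For every $k\ge2$ there are disjoint nonempty sets $S_0,S_1$ of positive integers, all at most $Ck^2\log k$, such that $\sum_{\xi\in S_0}\xi^j=\sum_{\xi\in S_1}\xi^j$ for $j=0,\dots,k$.
\end{lemma}

\begin{proof}
The vector of these $k+1$ power sums takes at most $(2D^{k+1})^{k+1}$ values on the subsets of $\{1,\dots,D\}$. This is less than $2^D$ for a suitable $D\le Ck^2\log k$. Take two distinct subsets with the same vector, and remove their common elements. The remaining sets have equal sizes, so neither is empty.
\end{proof}

We take $k=\lceil\log n\rceil$. Let $\beta$ be the common size of $S_0$ and $S_1$, and let $m_1$ and $m_2$ be their common sum and sum of squares. Let $Q$ be the largest element of $S_0\cup S_1$, and label the sets so that $Q\in S_0$. Then $\beta\le Q$ and $Q^2\le C\log^5n$. Let $N$ be the least multiple of $\beta$ that is at least $n^{1/(d-1)}$, and set
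\[
h=\frac\pi N\asymp n^{-1/(d-1)},\qquad w=\frac{\kappa h^2}{Q^2},\qquad t=\kappa wh^{d-3}=\frac{\kappa^2h^{d-1}}{Q^2}.
\]

\paragraph{Atoms and offsets.}
For each $z\in(h\mathbb Z\cap[0,1])^{d-2}$, we place a \emph{row} of atoms
\[
y_i=(\cos ih,\ \sin ih,\ z),\qquad i=0,\dots,N.
\]
The number of rows is of order $h^{2-d}$. We omit $z$ from the notation, and we call $(y_{i-1},y_i)$ the $i$th edge of its row. The edges of each row are divided into \emph{blocks} of $\beta$ consecutive edges. Define the increasing function
\[
V(q)=qw\quad\text{for } q=0,\dots,2Q-1,\qquad V(2Q)=(2Q+2\beta)w\le4Qw .
\]
Under prior $b\in\{0,1\}$, the edges of each block receive labels $\xi_i$ that form a uniformly random ordering of $S_b$. Different blocks are independent. We set
\[
q_i=2\xi_i+b,\qquad \psi(y_0)=0,\qquad \psi(y_i)-\psi(y_{i-1})=V(q_i).
\]
The value $q_i=2Q$ occurs once in each block when $b=0$, and $q_i\le2Q-1$ when $b=1$. Hence $\psi$ increases over each block by $(2m_1+2\beta)w$ when $b=0$, and by $(2m_1+\beta)w$ when $b=1$. In particular,
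\begin{equation}\label{eq:end}
\psi(y_N)=\Psi+(1-b)Nw,\qquad\text{where } \Psi=\frac N\beta(2m_1+\beta)w .
\end{equation}

The offsets of all rows agree at the ends of the blocks. Therefore, for two distinct atoms with indices $i$ and $i'$ in any rows, the offsets differ by at most
\[
4Qw(|i-i'|+\beta)\le4\kappa h^2(|i-i'|+1).
\]
The distance between these atoms is at least $ch\max\{1,|i-i'|\}$. So \eqref{eq:flat} holds.

\paragraph{The generated distribution.}
Write $x=(x_1,x_2,x')$ with $x'\in\R^{d-2}$. For the row $z$ we use the following regions, in all of which $\|x'-z\|_\infty<h/4$.
\begin{itemize}
\item The region of edge $i$ is given by $(x_1,x_2)=(r\cos\alpha,r\sin\alpha)$ with $r\in(2,3)$ and $\alpha\in((i-1)h,ih)$. Its two atoms are $y_{i-1}$ and $y_i$.
\item The \emph{end region} is given by $|x_1|<1/2$ and $x_2\in(-2,-1)$. Its two atoms are $y_0$ and $y_N$.
\end{itemize}
All these regions are disjoint and at distance at least one from the atoms.

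\begin{lemma}\label{lem:regions}
Each point of a region is shielded from every other atom by one of the two atoms of that region.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:coord} handles the last $d-2$ coordinates, so we consider only the first two.

Take a point in the region of edge $i$ and an atom of index $i'\ge i$. We compare this atom with $y_i$. Put $a=ih-\alpha\in(0,h)$ and $a'=i'h-\alpha\in[a,\pi]$. The difference of the squared planar distances is
\[
2r(\cos a-\cos a')=4r\sin\frac{a'+a}2\,\sin\frac{a'-a}2\ge c(a'-a)^2,
\]
because $(a'-a)/2\le(a'+a)/2\le3\pi/4$. The planar distance between the two atoms is at most $a'-a$, so \eqref{eq:shield} follows. The case $i'\le i-1$ is symmetric.

Now take a point in the end region and an atom at angle $\gamma\le\pi/2$. We compare this atom with $y_0$. Since $1-\cos\gamma\le\sin\gamma$, the difference of the squared planar distances is
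\[
2x_1(1-\cos\gamma)-2x_2\sin\gamma\ge\sin\gamma\ge c\gamma^2 .
\]
The case $\gamma\ge\pi/2$ is symmetric, with $y_N$ in place of $y_0$.
\end{proof}

In the region of edge $i$, the function $\Delta=\Delta_{y_{i-1},y_i}$ vanishes at $\alpha=(i-\frac12)h$, and
\[
-\partial_\alpha\Delta=\frac{r\sin(ih-\alpha)}{|x-y_i|}+\frac{r\sin(\alpha-(i-1)h)}{|x-y_{i-1}|}\asymp h .
\]
For fixed $(r,x')$, its range therefore contains $[0,ch^2]$, which contains $[0,V(2Q)]$ for small $\kappa$. In this region we place $2Q$ \emph{pieces}, each of mass $t$. To draw a point of piece $j\in\{1,\dots,2Q\}$, choose $(r,x')$ uniformly, choose the value of $\Delta$ independently and uniformly in $(V(j-1),V(j))$, and solve for $\alpha$. The pieces occupy disjoint sets, and their densities are at most $Cth^{3-d}/w=C\kappa$.

In the end region, $\Delta=\Delta_{y_0,y_N}$ vanishes at $x_1=0$, and
\[
\partial_{x_1}\Delta=\frac{1+x_1}{|x-y_N|}+\frac{1-x_1}{|x-y_0|}\asymp1 .
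\]
Its range contains $[0,\Psi+Nw]$, since $\Psi+Nw\le4QNw\le4\pi\kappa h$. Here we place one \emph{end piece} of mass $t$. We choose $(x_2,x')$ uniformly, choose $\Delta$ independently and uniformly in $(\Psi,\Psi+Nw)$, and solve for $x_1$. The density is at most $Cth^{2-d}/(Nw)\le C\kappa$.

The total mass so far is at most $Ch^{1-d}Qt\le C\kappa^2<1$. We spread the remainder uniformly on a distant unit cube, and we add one atom with offset zero at distance one from that cube. All offsets lie in $[0,1]$. So if the cube is at a sufficiently large constant distance from the rest, its points prefer the new atom to all others, and no point of a region is sent to the new atom. This defines $\mu$. It has density at most one, and it depends neither on $b$ nor on the labels.

\paragraph{The real distribution.}
We define $\nu$ by Lemma~\ref{lem:offsets}. By Lemma~\ref{lem:regions}, piece $j$ of edge $i$ is sent to $y_i$ if $j\le q_i$, and to $y_{i-1}$ otherwise. By \eqref{eq:end}, the end piece is sent to $y_N$ if $b=0$, and to $y_0$ if $b=1$. Consequently,
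\begin{equation}\label{eq:masses}
\begin{aligned}
\nu(y_0)&=t(2Q-q_1)+tb=2t(Q-\xi_1),\\
\nu(y_i)&=tq_i+t(2Q-q_{i+1})=2t\xi_i+2t(Q-\xi_{i+1})\qquad(0<i<N),\\
\nu(y_N)&=tq_N+t(1-b)=2t\xi_N+t .
\end{aligned}
\end{equation}
Note that $b$ has cancelled. Under both priors, $\nu$ is the same function of the labels.

\begin{lemma}\label{lem:tv}
For large $n$, the laws of $(Y_1,\dots,Y_n)$ under the two priors are at total variation distance at most $1/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:masses}, a sample from $\nu$ can be drawn in two stages. In the first stage we select an edge, each with probability $2Qt$, or a row, each with probability $t$, or else the distant atom. In the second stage, edge $i$ outputs $y_i$ with probability $\xi_i/Q$ and $y_{i-1}$ otherwise. A row outputs its atom $y_N$, and the distant atom outputs itself. The first stage depends neither on $b$ nor on the labels.

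Condition on the first stages of all $n$ samples, and suppose that no block is selected more than $k$ times. The probability of any possible sequence of outputs is then a product over the blocks. Each factor is the average, over the orderings of $S_b$, of a polynomial of degree at most $k$ in the $\beta$ labels of the block. This average is a symmetric polynomial of degree at most $k$ in the elements of $S_b$. It is therefore a polynomial in their first $k$ power sums. By Lemma~\ref{lem:moments}, it does not depend on $b$.

So the total variation distance is at most the probability that some block is selected more than $k$ times. A block has probability $p=2Q\beta t\le2\kappa^2h^{d-1}$, which is at most $1/n$ for small $\kappa$. There are at most $1/p$ blocks. The probability in question is thus at most
\[
\frac1p\cdot\frac{(np)^{k+1}}{(k+1)!}\le\frac n{(k+1)!},
\]
and this tends to zero.
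\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $E$ be the union of the end regions. On $E$, the gradient points to $y_N=(-1,0,z)$ under prior $0$ and to $y_0=(1,0,z)$ under prior $1$, whatever the labels are. The first coordinates of these unit vectors have opposite signs and absolute values at least $c$. By Lemmas~\ref{lem:lecam} and~\ref{lem:tv}, the minimax risk for the gradient is at least
\[
c\mu(E)\asymp th^{2-d}\asymp\frac h{Q^2}\ge\frac{c\,n^{-1/(d-1)}}{\log^5n}.
\]

For the distance, we measure costs relative to the fixed map that sends all pieces of edge $i$ to $y_{i-1}$ and every end piece to $y_0$. Since $\Delta$ is uniform on each piece, the additional cost of an edge with $q_i=q$ is
\[
t\sum_{j=1}^{q}\frac{V(j-1)+V(j)}2=tw\Big(\frac{q^2}2+\beta\,\mathbf 1\{q=2Q\}\Big).
\]
A block thus contributes $tw(2m_2+\beta)$ when $b=0$, and $tw(2m_2+2m_1+\beta/2)$ when $b=1$. The end piece contributes
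\[
t\Big(\Psi+\frac{Nw}2\Big)=\frac N\beta\,tw\Big(2m_1+\frac{3\beta}2\Big)
\]
when $b=0$, and nothing when $b=1$. By Lemma~\ref{lem:offsets}, the distance takes a single value $W^{(b)}$ under prior $b$. Each row has $N/\beta$ blocks, so it contributes exactly $2Ntw$ to $W^{(0)}-W^{(1)}$. Summing over the rows gives
\[
W^{(0)}-W^{(1)}\asymp h^{1-d}tw\asymp\frac{h^2}{Q^4}\ge\frac{c\,n^{-2/(d-1)}}{\log^{10}n}.
\]
Lemmas~\ref{lem:lecam} and~\ref{lem:tv} complete the proof.
\end{proof}

\end{document}
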